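\documentclass[10pt,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\stmt}[1]{\par\vspace*{5pt}\noindent\textsc{#1}}
\newcommand{\pf}{\par\vspace*{2pt}\noindent\emph{Proof:} }

\begin{document}

\title{A Short Proof of the Consistency of One-Bit Distributed Detection under Tail Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a sensor network settles a binary test by adopting the decision of the node whose local statistic has the largest modulus. Braca, Marano and Matta proved that this one-bit scheme is asymptotically consistent. In their setting the statistics are independent and identically distributed, continuous and unbounded, with opposite dominant tails under the two hypotheses. The normalized network size converges in probability to a positive random variable and may depend on the data. Their proof relies on extreme value theory.

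We give an elementary proof of their theorems on the detection statistic and on consistency, in full generality. Vanishing error probabilities follow from one union bound at one level. The limiting false-alarm probability follows by comparing the network size with one geometric waiting time. The original domain-of-attraction assumption is needed only in the statements that mention an extreme value law. As a by-product, the zero-threshold test stays consistent under independent, identically distributed clock offsets that are bounded below and independent of the data.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} many wireless sensor networks, radio transmissions consume most of the energy. Much of the work on distributed detection therefore asks how few messages suffice for a reliable decision. With censoring~\cite{Rago}, a node stays silent unless its observation is informative. With the ordered transmissions of Blum and Sadler~\cite{BlumSadler}, the better informed nodes speak first, and the network stops once it has heard enough.

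Braca, Marano and Matta~\cite{BMM} stop the network after the first message. Each node waits for a time inversely proportional to the modulus of its local statistic, and the first bit sent becomes the global decision. They show that this bit is reliable in a large network, provided that the right tail of the statistic dominates under one hypothesis and the left tail under the other. The purpose of the present paper is to prove their result by simpler means.

\subsection{Related work \& motivations}

The argument in~\cite{BMM} first confines the random network size to a deterministic window. It then normalizes the two sample extremes, imports a tail comparison due to Resnick, and treats the Gumbel and Fr\'echet limits separately. The false-alarm analysis uses two further imported results: a lemma on the convergence of quantiles, and the limit theorem for the maximum of a random number of variables. The same authors also published a consistency result for the single-transmission scheme in~\cite{BMM12}. We have seen only the abstract of that article, and our comparisons refer to~\cite{BMM}.

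The limit theorem for a random number of variables is the deepest of these ingredients, since the sample size may depend on the sample. It goes back to Barndorff-Nielsen~\cite{BN} and Mogyor\'odi~\cite{Mogyorodi}. The usual proofs combine mixing in the sense of R\'enyi~\cite{Renyi} with a second step that handles the random index. In that step one either discretizes the limiting size and controls the maximum over small windows of indices, as in Galambos~\cite{Galambos}, or applies a random time change to a functional limit theorem, as in Durrett and Resnick~\cite{DR}.

Most of this work can be avoided by fixing a level and asking only whether, and when, the samples cross it. The devices we use are classical. The window for the network size is taken from~\cite{BMM}. Levels with a prescribed mean number of exceedances are standard~\cite{LLR}, as is the duality between maxima and first-passage times. The idea that a fixed event is asymptotically independent of the extremes is R\'enyi mixing, and we prove the instance we need. A related comparison of the largest positive and negative jumps of a L\'evy process is found in~\cite[Sect.~4]{BFM}. Our contribution is the short route through these devices to the theorems of~\cite{BMM}.

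\subsection{Main results \& organization}

Theorem~1, the Corollary and Theorem~2 below contain the statements with the same names in~\cite{BMM}. They concern independent and identically distributed (iid) statistics, under the assumptions listed in Sect.~\ref{sec:theory}. The proofs are simpler in two ways.

First, the asymptotic equivalence between the detection statistic and the appropriate sample extreme follows from the single inequality~(\ref{eq:key}). So does the consistency of the zero-threshold test. This part needs no normalizing constants, no limit laws and no case distinction.

Second, the limit laws and both threshold rules follow from one lemma, which we prove in full. There the network size is merely compared with a geometric random variable, so the second step of the usual proofs reduces to Slutsky's theorem.

Since attraction is no longer required, we can also answer a question on clock offsets left open in~\cite{BMM}, for the zero-threshold test with iid offsets. The separate result of~\cite{BMM} on log-likelihood ordering (Theorem~3 there) already has a short proof and is not revisited.

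Section~\ref{sec:state} sets up the model and Sect.~\ref{sec:theory} states the results. Section~\ref{sec:appl} contains applications and Sect.~\ref{sec:concl} a summary. The main proofs are in the appendices.

\section{Problem statement}
\label{sec:state}

\subsection{Preliminaries}

The network must choose between hypotheses $\cH_0$ and $\cH_1$. Sensor $i$ observes $X_i$ and computes a real statistic $Z_i=T(X_i)$. Under $\cH_j$ the variables $Z_1,Z_2,\dots$ are iid with distribution function $F_j$. We write $F_j^{-1}(u)=\inf\{x:F_j(x)\ge u\}$.

The active sensors are those with $i\le N$. Here $N=N_\nu$ is a random nonnegative integer, indexed by a known integer parameter $\nu$. It may depend on the observations in any way. Unless otherwise stated, limits are taken as $\nu\to\infty$.

\subsection{Detector design}

Sensor $i$ compares $Z_i$ with a threshold $\gamma_\nu$ and schedules the resulting bit for time $1/|Z_i|$. The earliest bit is the final decision. This is the modulus ordered (MO) policy of~\cite{BMM}. Put
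\[
\cM_n^+=\max_{i\le n}Z_i,\qquad \cM_n^-=\max_{i\le n}(-Z_i).
\]
The statistic of the earliest among $n$ sensors is
\begin{equation}
\cM_n=\begin{cases}\cM_n^+&\text{if }\cM_n^+\ge\cM_n^-,\\ -\cM_n^-&\text{otherwise.}\end{cases}
\label{eq:M}
\end{equation}
For an empty network we set $\cM_0=0$ and $\cM_0^\pm=-\infty$. This case will have vanishing probability. The false-alarm and miss probabilities are
\[
\alpha_\nu=\Pr(\cM_N\ge\gamma_\nu;\cH_0),\quad
\beta_\nu=\Pr(\cM_N<\gamma_\nu;\cH_1).
\]

\section{Asymptotic analysis}
\label{sec:theory}

The following assumptions correspond, in order, to conditions $i)$--$iv)$ of~\cite[Theorem~1]{BMM}.

\begin{itemize}
\item[A1)] \emph{Unbounded support.} For $j=0,1$, we have $0<F_j(x)<1$ for all $x$, and $F_j$ is continuous except possibly at $0$.

\item[A2)] \emph{Attraction.} There are constants $a_n^\pm>0$ and $b_n^\pm$, and Gumbel or Fr\'echet distribution functions $G^\pm$, such that for all $x$, as $n\to\infty$,
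\begin{align*}
\Pr(\cM_n^+\le a_n^+x+b_n^+;\cH_1)&\to G^+(x),\\
\Pr(\cM_n^-\le a_n^-x+b_n^-;\cH_0)&\to G^-(x).
\end{align*}

\item[A3)] \emph{Network size.} Under $\cH_j$, the ratio $N/\nu$ converges in probability to a random variable $R_j$ with values in $(0,\infty)$.

\item[A4)] \emph{Tail dominance.} As $x\to\infty$,
\[
\frac{F_1(-x)}{1-F_1(x)}\to0,\qquad \frac{1-F_0(x)}{F_0(-x)}\to0 .
\]
\end{itemize}

The continuity in A1 is weaker than the standing assumption of~\cite{BMM} that densities exist. When A2 is invoked, the only property of $G^\pm$ we use is continuity.

\subsection{Relevant background}

Besides the continuous mapping theorem, we use two textbook facts~\cite{Durrett}, both only in Appendix~\ref{app:lemma}.

\emph{L\'evy's upward theorem:} for any event $A$, the conditional probability $\Pr(A|Z_1,\dots,Z_m)$ converges in $L^1$ to $\Pr(A|Z_1,Z_2,\dots)$ as $m\to\infty$.

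\emph{Slutsky's theorem:} if $V_\nu\to V$ in distribution and $V'_\nu-V_\nu\to0$ in probability, then $V'_\nu\to V$ in distribution.

The next lemma is the classical random-size theorem~\cite{BN,Mogyorodi,Galambos}, written without normalizing constants. It is not needed for Theorem~1 or for the zero-threshold test.

\stmt{Lemma 1} {\em (Random number of samples)
Let $Z_1,Z_2,\dots$ be iid, and let $N/\nu\to R$ in probability, where $0<R<\infty$. If $B_\nu$ are Borel sets such that $\Pr(Z_1\in B_\nu)^\nu\to g\in[0,1]$, then}
\begin{equation}
\Pr(Z_i\in B_\nu\text{ for all }i\le N)\to\E(g^R).
\label{eq:lemma}
\end{equation}
\hfill$\diamond$

\pf See Appendix~\ref{app:lemma}.

\subsection{Detection asymptotic properties}

The idea is the following. Under $\cH_1$, choose a level $t$ that is exceeded, on average, by a large but fixed number of the first $\nu$ samples. Then it is very likely that some active sensor lies above $t$. By tail dominance, the mean number of samples below $-t$ tends to zero, so it is very likely that no active sensor lies there. When both things happen, the sample of largest modulus is the maximum, and it is positive.

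\stmt{Theorem 1} {\em (Asymptotics of the detection statistic)
Under A1, A3 and A4,
\begin{align}
\Pr(\cM_N=\cM_N^+>0;\cH_1)&\to1,\label{eq:th1a}\\
\Pr(\cM_N=-\cM_N^-<0;\cH_0)&\to1.\label{eq:th1b}
\end{align}
In particular, the following limits hold in probability:}
\begin{align*}
\cM_N/\cM_N^+&\to1,&\cM_N-\cM_N^+&\to0&&\text{under }\cH_1,\\
\cM_N/\cM_N^-&\to-1,&\cM_N+\cM_N^-&\to0&&\text{under }\cH_0.
\end{align*}
\hfill$\diamond$

\pf See Appendix~\ref{app:th1}.

\stmt{Corollary} {\em (Limit laws)
Under A1--A4, for every $x$,
\begin{align*}
\Pr(\cM_N\le a_\nu^+x+b_\nu^+;\cH_1)&\to H^+(x),\\
\Pr(\cM_N\le a_\nu^-x-b_\nu^-;\cH_0)&\to H^-(x),
\end{align*}
where}
\begin{align*}
H^+(x)&=\E\big(G^+(x)^{R_1}\big),\\
H^-(x)&=1-\E\big(G^-(-x)^{R_0}\big).
\end{align*}
\hfill$\diamond$

\pf By Theorem~1 we may replace $\cM_N$ by $\max_{i\le N}Z_i$ under $\cH_1$, and by $\min_{i\le N}Z_i$ under $\cH_0$. Under $\cH_1$, apply Lemma~1 with $B_\nu=(-\infty,a_\nu^+x+b_\nu^+]$ and $g=G^+(x)$. Under $\cH_0$, take $B_\nu=(a_\nu^-x-b_\nu^-,\infty)$. Since $G^-$ is continuous,
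\[
\Pr(Z_1\in B_\nu)^\nu=\Pr(\cM_\nu^-<-a_\nu^-x+b_\nu^-)\to G^-(-x).
\]
Apply Lemma~1 and pass to complements.~\hfill$\bullet$

\vspace*{5pt}
We now turn to the error probabilities. The map $g\mapsto\E(g^{R_0})$ is continuous and strictly increasing from $[0,1]$ onto $[0,1]$. Hence each false-alarm level $\alpha\in(0,1)$ determines a unique $\widetilde\alpha\in(0,1)$ with
\begin{equation}
\E\big(\widetilde\alpha^{R_0}\big)=\alpha.
\label{eq:tilde}
\end{equation}

\stmt{Theorem 2} {\em (Consistency)
Assume A1, A3 and A4.

\noindent $i)$ If $\gamma_\nu=0$, then $\alpha_\nu+\beta_\nu\to0$.

\noindent $ii)$ Let $\alpha\in(0,1)$. Then $\alpha_\nu\to\alpha$ and $\beta_\nu\to0$ for all thresholds satisfying
\begin{equation}
\Pr(Z_1\ge\gamma_\nu;\cH_0)^\nu\to\widetilde\alpha.
\label{eq:cal}
\end{equation}
One such choice is
\begin{equation}
\gamma_\nu=F_0^{-1}\big(1-\widetilde\alpha^{1/\nu}\big).
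\label{eq:quantile}
\end{equation}
If A2 also holds, another is}
\begin{equation}
\gamma_\nu=a_\nu^-\gamma-b_\nu^-,\quad\text{where }1-H^-(\gamma)=\alpha.
\label{eq:evt}
\end{equation}
\hfill$\diamond$

\pf See Appendix~\ref{app:th2}.

\section{Applications}
\label{sec:appl}

\subsection{Gaussian observations and censoring}

Let $T(x)=x$, and let $X_i$ be Gaussian with variance $\sigma^2$ and mean $-\theta_0<0$ under $\cH_0$, or $\theta_1>0$ under $\cH_1$. The density under $\cH_1$ satisfies $f(-y)=e^{-2\theta_1y/\sigma^2}f(y)$. Integration over $y>x$ gives
\[
F_1(-x)\le e^{-2\theta_1x/\sigma^2}\,(1-F_1(x)).
\]
The case of $\cH_0$ is symmetric, so A1 and A4 hold. Censoring, which replaces $Z_i$ by $0$ whenever $|Z_i|$ is below a fixed constant, leaves the far tails unchanged and creates an atom only at the origin. Theorems~1 and~2 therefore apply, with or without censoring, to every network size satisfying A3.

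\subsection{Resilience to clock offset}

In~\cite[Sect.~IV-E]{BMM}, sensor $i$ transmits at time $1/|Z_i|+U_i$, where the offset $U_i$ is uniform on an interval of length $\Delta_{clk}$. The zero-threshold test is studied there numerically, and it is left open whether some value of $\Delta_{clk}$ destroys consistency. For independent offsets no value does, because the offset can be absorbed into the local statistic.

\stmt{Proposition 1} {\em (Clock offsets)
Assume A1, A3 and A4. Let the offsets $U_i$ be iid, bounded below by a constant, and independent of the sequence $(Z_i)$. Suppose that each sensor uses the zero threshold and transmits at time $1/|Z_i|+U_i$. Then both error probabilities of the earliest decision tend to zero.}~\hfill$\diamond$

\pf A common time shift does not change the order of transmission. We may thus assume that the essential infimum of $U_1$ is $0$. Put
\[
Z_i'=\frac{Z_i}{1+U_i|Z_i|}.
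\]
These variables are iid, have the same signs as the $Z_i$, and satisfy $1/|Z_i'|=1/|Z_i|+U_i$. The perturbed network is therefore the zero-threshold MO network built on the $Z_i'$.

Given $U_1$, the map $Z_1\mapsto Z_1'$ is strictly increasing and fixes $0$, so $Z_1'$ has no atom away from the origin. For $x>0$ and either choice of sign,
\[
\pm Z_1'>x\iff xU_1<1\ \text{ and }\ \pm Z_1>\frac{x}{1-xU_1}.
\]
Both events have positive probability, which gives A1 for $Z_1'$. The last level is at least $x$, so conditioning on $U_1$ yields
\[
\frac{\Pr(Z_1'<-x;\cH_1)}{\Pr(Z_1'>x;\cH_1)}\le\sup_{y\ge x}\frac{F_1(-y)}{1-F_1(y)}.
\]
The right side vanishes as $x\to\infty$. The same argument with the signs exchanged works under $\cH_0$. Thus A4 holds for $Z_1'$, and part $i)$ of Theorem~2 applies.~\hfill$\bullet$

\vspace*{2pt}
The effect of the offsets on the convergence rate, also raised in~\cite{BMM}, is not addressed here.

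\section{Summary}
\label{sec:concl}

Under A1, A3 and A4, the one-bit test is consistent because there is a level that, with high probability, the samples cross on the correct side only. Its limiting false-alarm probability is the probability that an exponential waiting time exceeds an independent copy of the limiting network size. These two facts recover the theorems of~\cite{BMM} on the detection statistic and on consistency. Attraction serves only to express limits and thresholds in terms of extreme value laws.

\appendices

\section{Proof of Theorem 1}
\label{app:th1}

Work under $\cH_1$ and fix an integer $k\ge1$. By A1, for all large $\nu$ there is a level $t=t_\nu>0$ with
\[
1-F_1(t)=k^2/\nu,
\]
and $t_\nu\to\infty$. Suppose that
\begin{itemize}
\item $\nu/k\le N\le k\nu$;
\item at least one of the first $\lceil\nu/k\rceil$ samples exceeds $t$;
\item all of the first $k\nu$ samples exceed $-t$.
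\end{itemize}
Then $\cM_N^+>t>\cM_N^-$, so the event
\[
\cE_\nu=\{\cM_N^+>\max(\cM_N^-,0)\}
\]
occurs. The second condition fails with probability $(1-k^2/\nu)^{\lceil\nu/k\rceil}\le e^{-k}$. The third fails with probability at most $k\nu F_1(-t)$. Whatever the dependence between $N$ and the samples, the union bound gives
\begin{equation}
\Pr(\cE_\nu^c)\le\Pr\Big(\frac N\nu\notin\Big[\frac1k,k\Big]\Big)+e^{-k}+\frac{k^3F_1(-t)}{1-F_1(t)}.
\label{eq:key}
\end{equation}
By A3 and A4,
\[
\limsup_{\nu\to\infty}\Pr(\cE_\nu^c)\le\Pr\big(R_1\notin(1/k,k)\big)+e^{-k}.
\]
Letting $k\to\infty$ shows that $\Pr(\cE_\nu)\to1$, and (\ref{eq:th1a}) follows from~(\ref{eq:M}). Under $\cH_0$, the same argument applied to the variables $-Z_i$ exchanges $\cM_N^+$ and $\cM_N^-$, and proves~(\ref{eq:th1b}).~\hfill$\bullet$

\section{Proof of Lemma 1}
\label{app:lemma}

Let $s_\nu=\Pr(Z_1\in B_\nu)$, and let $\tau_\nu=\inf\{i:Z_i\notin B_\nu\}$, with $\inf\emptyset=\infty$. The event in~(\ref{eq:lemma}) is $\{\tau_\nu>N\}$. For $x>0$,
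\[
\Pr(\tau_\nu>\nu x)=s_\nu^{\lfloor\nu x\rfloor}\to g^x.
\]
If $g=0$ or $g=1$, then $\tau_\nu/\nu$ tends in probability to $0$ or to $\infty$, respectively, and the claim follows from $0<R<\infty$. Assume now $0<g<1$. Then $s_\nu\to1$, and $\tau_\nu$ is almost surely finite for large $\nu$.

Fix $r\in\mathbb{R}$ and $x>0$, and put $n=\lfloor\nu x\rfloor$ and
\begin{align*}
Y&=\Pr(R\le r\,|\,Z_1,Z_2,\dots),\\
Y_m&=\Pr(R\le r\,|\,Z_1,\dots,Z_m).
\end{align*}
Then
\[
\Pr(R\le r,\tau_\nu>\nu x)=\E\Big(Y\prod_{i=1}^n\mathbf{1}\{Z_i\in B_\nu\}\Big).
\]
For $n\ge m$, replace $Y$ by $Y_m$ and delete the first $m$ indicators. These two changes cost at most $\E|Y-Y_m|$ and $m(1-s_\nu)$, and the remaining factors are independent. Hence
\begin{multline*}
\big|\Pr(R\le r,\tau_\nu>\nu x)-\Pr(R\le r)\,s_\nu^{\,n-m}\big|\\
\le\E|Y-Y_m|+m(1-s_\nu).
\end{multline*}
Let $\nu\to\infty$ and then $m\to\infty$. By L\'evy's upward theorem,
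\[
\Pr(R\le r,\tau_\nu/\nu>x)\to\Pr(R\le r)\,g^x.
\]
Thus $(R,\tau_\nu/\nu)$ converges in distribution to $(R,W)$, where $W$ is independent of $R$ and exponential, with $\Pr(W>x)=g^x$. By continuous mapping and Slutsky's theorem, $(\tau_\nu-N)/\nu$ converges in distribution to $W-R$. This limit has no atoms, so
\[
\Pr(\tau_\nu>N)\to\Pr(W>R)=\E(g^R).
\]
\hfill$\bullet$

\section{Proof of Theorem 2}
\label{app:th2}

Part $i)$ is immediate from the signs in (\ref{eq:th1a}) and~(\ref{eq:th1b}).

For part $ii)$, assume~(\ref{eq:cal}). By~(\ref{eq:th1b}), Lemma~1 with $B_\nu=[\gamma_\nu,\infty)$, and~(\ref{eq:tilde}),
\[
\alpha_\nu=\Pr(Z_i\ge\gamma_\nu\text{ for all }i\le N;\cH_0)+o(1)\to\alpha.
\]
Since $\widetilde\alpha>0$ while $\Pr(Z_1\ge0;\cH_0)^\nu\to0$, condition~(\ref{eq:cal}) forces $\gamma_\nu<0$ for large $\nu$. Then $\beta_\nu\le\Pr(\cM_N<0;\cH_1)\to0$.

It remains to check~(\ref{eq:cal}) for the two thresholds. The quantile~(\ref{eq:quantile}) tends to $-\infty$, so for large $\nu$ it is a continuity point of $F_0$, and the left side of~(\ref{eq:cal}) equals $\widetilde\alpha$. For~(\ref{eq:evt}), the left side of~(\ref{eq:cal}) is
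\[
\Pr(\cM_\nu^-\le-a_\nu^-\gamma+b_\nu^-;\cH_0)\to G^-(-\gamma).
\]
The equation defining $\gamma$ reads $\E\big(G^-(-\gamma)^{R_0}\big)=\alpha$. By uniqueness in~(\ref{eq:tilde}), $G^-(-\gamma)=\widetilde\alpha$.~\hfill$\bullet$

\end{document}
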